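# Instrumental variables in a single network: irrelevance in place of partial interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) methods with interference typically need many independent groups, or spillovers that fade with distance. This paper studies one experiment in which everyone may affect everyone. We assume independent random offers, bounded outcomes, exclusion, no defiers, and irrelevance: an offer that does not change the recipient's treatment changes nobody's treatment. With a strong first stage, the usual IV estimator is then within $O_p(n^{-1/2})$ of the realized total effect on treated compliers minus the realized spillover effect on untreated compliers. Individuals are weighted by a conditional probability of being a complier. The estimator also recovers the direct effect with all other treatments held fixed, up to a further error that depends only on spillovers to the untreated. If irrelevance is replaced by arbitrary selection among $\Lambda$ equilibria of a take-up game, the rate $n^{-1/2}$ becomes $\sqrt{(1+\log\Lambda)/n}$. For the direct effect, both error terms are of minimax optimal order. Finally, no defiers and irrelevance hold if and only if take-up is the unique strong equilibrium of a game with private subsidies, and they admit a finite-sample randomization test.

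## 1 Introduction

An offer to join a program rarely affects only its recipient. A job seeker who enrolls in training may bring friends along, the value of the course depends on who else attends, and graduates compete with nonparticipants for vacancies. When these effects run through a whole population, an experiment delivers one draw from one interacting system, and it is unclear what the IV estimator estimates.

Nibbering and Oosterveen (2025) bound local direct and spillover effects under three assumptions beyond the standard ones. Each individual has a small number of known peers (partial interference). Offers do not reduce the take-up of peers (monotone spillovers). An offer that leaves own treatment unchanged also leaves the peers' treatments unchanged (irrelevance). In their analysis, irrelevance removes certain combinations of compliance types, while partial interference makes the problem estimable.

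This paper shows that irrelevance can also do the work of partial interference, for effects evaluated at the treatments that were actually realized. We maintain independent offers, bounded outcomes, exclusion and no defiers. Conditional on all treatments, the offer to a noncomplier is then still a fresh coin flip. Outcomes are functions of the treatments, so this conditioning freezes them, however complicated the interference is. We obtain finite-sample error bounds that need no information on the network and allow two-sided noncompliance.

The bounds give the IV estimator two interpretations when the first stage is strong. With unrestricted interference in outcomes, it estimates a complier-weighted total effect minus a complier-weighted spillover effect at rate $n^{-1/2}$. It also estimates the direct effect, up to a term that measures the complexity of spillovers to the untreated. This term has order $m^{-1/2}$ when untreated outcomes are Lipschitz in the treated share among at least $m$ peers. The direct effects themselves may depend on the other treatments in any way.

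We also determine what irrelevance means and what it costs to relax it. Together with no defiers, it is equivalent to strong equilibrium play in a game with a unique such equilibrium. This is a counterpart of Vytlacil (2002) for interacting individuals. Arbitrary selection among $\Lambda$ Nash equilibria raises the minimax error for the direct effect to order $\sqrt{(1+\log\Lambda)/n}$. If irrelevance is simply dropped, no estimator of that effect is uniformly consistent.

Earlier work restricts the reach of interference. Imai et al. (2021), Vazquez-Bare (2023), DiTraglia et al. (2023) and Acerenza et al. (2026) use many independent groups. Hoshino and Yanagi (2024) allow a single network. They state irrelevance as a sufficient condition for identification, but their estimation theory needs dependence that decays with network distance. With perfect compliance, Sävje et al. (2021) bound the number of interfering pairs, and Li and Wager (2022) use a random graph model.

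The closest results with unrestricted interference are those of Rosenbaum (2007) and Choi (2022). They compare effects, relative to a world without treatment, across randomized arms. We borrow this type of estimand. The new difficulty is that compliers are unobserved, and that who they are depends on everyone's offers. Sobel (2006) first interpreted the IV estimand under interference as a difference between two effects.

Section 2 defines the parameters and characterizes the assumptions. Section 3 gives the main results. Section 4 relaxes irrelevance and proves the lower bounds, and Section 5 provides tests. The appendix contains all proofs.

## 2 Instrumental variables with interference

There are $n$ individuals with binary offers $Z_i$, binary treatments $D_i$ and outcomes $Y_i$. The subscript $(i)$ collects all individuals other than $i$. The vector of potential treatments under offers $z$ is $D(z)$. Potential treatments and outcomes are fixed, and only $Z$ is random. We observe $Z$, $D=D(Z)$ and $Y$ once.

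**Assumption 1** (Instrumental variable assumptions).

1. (Exclusion) $Y_i(d,z)=Y_i(d)\in[0,1]$ for all $d,z\in\{0,1\}^n$.
2. (Independence) The $Z_i$ are independent Bernoulli$(p)$ variables, with $0<p<1$.
3. (No defiers) $D_i(1,z_{(i)})\ge D_i(0,z_{(i)})$ for all $i$ and $z_{(i)}$.

Write $v=p(1-p)$ and $\chi_i=(Z_i-p)/v$, and let a bar denote a sample mean. The first stage, the reduced form and the IV estimator are

$$
\hat\pi=\frac1{nv}\sum_i(Z_i-\bar Z)D_i,\qquad \hat\rho=\frac1{nv}\sum_i(Z_i-\bar Z)Y_i,\qquad \hat\tau=\frac{\hat\rho}{\hat\pi}.
$$

We call the first stage strong if $\hat\pi$ is bounded away from zero with probability tending to one. Bounds that divide by $|\hat\pi|$ are vacuous when $\hat\pi=0$.

### 2.1 Causal parameters of interest

Individual $i$ is a complier if $C_i=D_i(1,Z_{(i)})-D_i(0,Z_{(i)})$ equals one. This status can change with a single offer to someone else, so we use a smoothed version. For an ordering $\sigma$ of the individuals, let

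$$
\kappa_i^\sigma=\mathbb P[C_i=1\mid D,\ \text{the offers of those who precede } i \text{ in }\sigma].
$$

The *complier weight* $\kappa_i\in[0,1]$ is the average of $\kappa_i^\sigma$ over all orderings. It does not depend on the outcome functions, and $\mathbb E[\kappa_i\mid D]=\mathbb P[C_i=1\mid D]$. It equals $C_i$ whenever $D$ determines who is a complier, for example when take-up has no spillovers. The weights define the parameters, but the estimator does not use them.

Define the means over treated and untreated compliers, with $0/0=0$, as

$$
\langle x\rangle_1=\frac{\sum_i\kappa_iD_ix_i}{\sum_i\kappa_iD_i},\qquad
\langle x\rangle_0=\frac{\sum_i\kappa_i(1-D_i)x_i}{\sum_i\kappa_i(1-D_i)}.
$$

Let $Y_i(0,0)$ be the outcome when nobody is treated. The direct, total and spillover effects are

$$
\begin{aligned}
\tau_D&=\langle Y_i(1,D_{(i)})-Y_i(0,D_{(i)})\rangle_1,\\
\tau_T&=\langle Y_i(1,D_{(i)})-Y_i(0,0)\rangle_1,\\
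\tau_S&=\langle Y_i(0,D_{(i)})-Y_i(0,0)\rangle_0 .
\end{aligned}
$$

The direct effect holds the peers' treatments fixed, and not only their offers. The total and spillover effects describe what the program did to the compliers who took part and to those who did not. Without interference, $\tau_S=0$, and $\tau_D=\tau_T$ is the local average treatment effect of Imbens and Angrist (1994) among the compliers who received an offer.

These parameters are random, because they refer to the program as it was realized. They differ from those of Nibbering and Oosterveen (2025), who switch all peers' offers on or off. We make no claim to estimate their parameters from a single network.

### 2.2 Identifying assumptions with interference

**Assumption 2** (Irrelevance). For all $i$ and $z_{(i)}$, if $D_i(1,z_{(i)})=D_i(0,z_{(i)})$, then $D(1,z_{(i)})=D(0,z_{(i)})$.

An offer to a complier may still change any number of treatments, in either direction. We say that spillovers are *monotone* if $D(z)$ is nondecreasing in $z$. This is assumed only where stated.

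To describe the behavior behind Assumption 2, define a *take-up game*. Each individual chooses $d_i$ and receives $u_i(d)+s_iz_id_i$, where $u_i$ is arbitrary and $s_i>0$ is a private subsidy. A profile is a *strong equilibrium* if no coalition can change its choices so that all its members strictly gain. The game is *conformist* if every $u_i(1,\cdot)$ is nondecreasing and every $u_i(0,\cdot)$ is nonincreasing.

**Theorem 1** (Behavioral equivalence).

1. *Assumptions 1.3 and 2 hold if and only if there is a take-up game in which $D(z)$ is the unique strong equilibrium for every $z$.*
2. *Every conformist take-up game has a least strong equilibrium. Assumptions 1.3 and 2 hold with monotone spillovers if and only if there is a conformist take-up game in which $D(z)$ is this equilibrium for every $z$.*

Part 2 characterizes the take-up assumptions of Nibbering and Oosterveen (2025), imposed at all offer vectors, for any number of peers. They also hold when individuals play the least Nash equilibrium of a game with strategic complements, however many equilibria it has (Appendix A).

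In mechanism design, irrelevance is known as nonbossiness (Satterthwaite and Sonnenschein, 1981). Its link with the monotonicity condition of Maskin (1999) is familiar from allocation problems (Takamiya, 2001). Konishi et al. (1997) study equilibrium existence in games with conformist payoffs. Theorem 1 adds a converse in which the take-up decision is the only available action.

## 3 Interference within a single network

Suppose all treatments and all offers other than $Z_i$ are known. If $i$ is a complier, then $Z_i=D_i$. If not, both values of $Z_i$ produce the same treatments, so $Z_i$ is still Bernoulli$(p)$. We therefore reveal the treatments first and the offers afterwards, one at a time. This order produces a martingale.

For $\alpha\in(0,1)$, let

$$
r=\frac1v\sqrt{\frac{\log(10/\alpha)}{2n}}. \tag{1}
$$

**Lemma 1** (Complier means). *Let Assumptions 1 and 2 hold, and let $w_i:\{0,1\}^n\to[-1,1]$ be arbitrary functions. With probability at least $1-\alpha$,*

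$$
\Big|\frac1n\sum_i\chi_iw_i(D)-\hat\pi\,\big(\langle w(D)\rangle_1-\langle w(D)\rangle_0\big)\Big|\le4r .
$$

This is a single-network version of the complier weighting of Abadie (2003). For instance, $w_i=D_iY_i$ gives the mean outcome of treated compliers, and $w_i=(1-D_i)Y_i$ gives that of untreated compliers.

The next result compares the weights with actual complier status. Let $I$ be the expected number of other individuals whose treatment changes when one randomly chosen offer is reversed.

**Proposition 1** (Weights and actual compliers). *Let Assumptions 1 and 2 hold. For $w_i$ as in Lemma 1 and a constant $c_p$ that depends only on $p$,*

$$
\mathbb E\Big[\Big(\frac1n\sum_i(\kappa_i-C_i)w_i(D)\Big)^2\Big]\le c_p\,\frac{1+I}{n}.
$$

*If spillovers are monotone, then $I\le\frac12\sqrt{n/v}$.*

With a strong first stage, replacing $\kappa_i$ by $C_i$ therefore changes each parameter by $O_p(\sqrt{(1+I)/n})$. With monotone spillovers this is at most $O_p(n^{-1/4})$, on any network.

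### 3.1 Direct effects

Define

$$
R=\mathbb E\Big[\max_{d\in\{0,1\}^n}\Big|\frac1n\sum_i\chi_iY_i(0,d_{(i)})\Big|\Big].
$$

This Rademacher-type complexity measures how closely spillovers can align the untreated outcomes with a random vector of offers. It involves neither take-up behavior nor treated outcomes.

**Theorem 2** (Estimation of direct effects). *Let Assumptions 1 and 2 hold. With probability at least $1-\alpha$,*

$$
|\hat\tau-\tau_D|\le\frac{R+5r}{|\hat\pi|}.
$$

**Proposition 2** (Spillovers to the untreated). *Let Assumptions 1.1 and 1.2 hold.*

1. *If the vector $(Y_i(0,d_{(i)}))_{i\le n}$ takes at most $N$ values, then $R\le v^{-1}\sqrt{\log(2N)/(2n)}$.*
2. *If each $Y_i(0,d_{(i)})$ is an $L$-Lipschitz function of the treated share in a set of at least $m$ peers, then $R\le v^{-1/2}(n^{-1/2}+4Lm^{-1/2})$. The functions and peer sets may differ across individuals, and the sets may overlap.*

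Return to job training. Suppose the gain from the course depends in an arbitrary way on who attends, while displacement is Lipschitz in the overall enrollment rate. Then $m=n-1$, and with a strong first stage the direct effect is estimated at rate $n^{-1/2}$. In a general network, the interval in Theorem 2 needs only $L$ and $m$, and not the identity of the peers. It narrows as the number of peers grows.

Under one-sided noncompliance every treated individual is a complier, and Theorem 2 is elementary. The martingale is needed for individuals who would enroll without an offer, whose gains may depend on all other treatments.

### 3.2 Spillover effects

When $R$ is large, the estimator still has a causal interpretation.

**Theorem 3** (Unrestricted interference in outcomes). *Let Assumptions 1 and 2 hold. Each of the following statements holds with probability at least $1-\alpha$.*

1. $|\hat\tau-(\tau_T-\tau_S)|\le 6r/|\hat\pi|$.
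2. *For a given $x\in[0,1]^n$, $\ |\langle x\rangle_1-\langle x\rangle_0|\le5r/|\hat\pi|$.*

Part 1 gives an interval that is computed from the data, $p$ and $\alpha$ alone. Part 2 shows that the two groups being compared are balanced on any given characteristic, observed or not. This includes the potential outcome $Y_i(d)$ at any fixed $d$.

The outcome functions are unrestricted, so $Y_i$ may be replaced by the mean outcome in any fixed set of $i$'s peers. Part 1 then estimates how much more the program affected the peers of treated compliers than the peers of untreated compliers. This contrast includes effects through the peers' own take-up. The chosen sets need not contain all relevant peers.

The two effects in part 1 cannot be separated without further information. Unless nobody is treated, a common shift in the $Y_i(0,0)$ changes both and leaves the data unchanged. If baseline data reveal $Y_i(0,0)$, then Lemma 1 with $w_i=(1-D_i)(Y_i-Y_i(0,0))$ estimates $\tau_S$ itself, with error $4r/|\hat\pi|$.

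Theorems 2 and 3 extend to designs that assign exactly $np$ offers uniformly at random. Any event is at most $n+1$ times as likely under that design as under independent offers. The bounds thus hold with $\alpha/(n+1)$ in (1), with $\kappa_i$ and $R$ still computed under independent offers.

## 4 Interference with multiple equilibria

Irrelevance can fail when offers affect which equilibrium is played, or when they move a price or a common belief. The following assumption covers both cases.

**Assumption 3** (Bounded multiplicity). There are sets $\mathcal E(z)\subseteq\{0,1\}^n$ such that

1. $D(z)\in\mathcal E(z)$ for all $z$;
2. if $d\in\mathcal E(z)$, then $d\in\mathcal E(d_i,z_{(i)})$ for all $i$;
3. $\mathbb E|\mathcal E(Z)|\le\Lambda$.

The second condition says that a profile remains possible when an offer is changed to match the recipient's choice. The case $\Lambda=1$ is equivalent to Assumptions 1.3 and 2 (Appendix A).

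To extend the weights, let $G_d=\{z:d\in\mathcal E(z)\}$, and let $\mathbb P_d$ be the law of $Z$ given $Z\in G_d$. Put $c_i=1\{(1-d_i,Z_{(i)})\notin G_d\}$. Then $\kappa_i^\sigma$ is the $\mathbb P_d$-probability that $c_i=1$ given the offers preceding $i$, evaluated at $d=D$. For $\Lambda=1$ this is the earlier definition.

**Theorem 4** (Estimation without irrelevance). *Let Assumptions 1.1, 1.2 and 3 hold. The conclusions of Lemma 1 and Theorems 2 and 3 hold with $\log(10\Lambda/\alpha)$ in place of $\log(10/\alpha)$ in (1).*

For a first example, suppose individuals have best responses $b_i(z_i,d_{(i)})\in\{0,1\}$ that are nondecreasing in $z_i$. Let $D(z)$ be any selection from the set $\mathcal E(z)$ of pure Nash equilibria. Choices may be complements, substitutes or neither. Assumption 3 holds with $\Lambda$ equal to the expected number of equilibria. Each $G_d$ is a product set, a property also used by Pearl and Dechter (1996) for feedback systems. Hence

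$$
\kappa_i=b_i(1,D_{(i)})-b_i(0,D_{(i)}).
$$

The parameters are then unweighted averages over those who comply given their peers' realized treatments.

For a second example, let $D_i(z)=b_i(z_i,s(z))$, with $b_i$ nondecreasing in $z_i$. Here $s(z)$ is a price, cutoff or belief that takes at most $J$ values. Taking $\mathcal E(z)$ to be the profiles generated by these values gives $\Lambda\le J$.

The dependence of the direct effect bound on $\Lambda$ and $R$ cannot be improved.

**Theorem 5** (Lower bounds). *Let $n\ge64$, and let $0\le\ell\le n/2$ be an integer. Consider populations that satisfy Assumption 1, have the same set of at least $n/8$ compliers at every $z$, and give all compliers the same direct effect $\beta$ at every $d$. Restrict them further to either of the following classes:*

1. *Assumption 3 holds with $\Lambda=2^\ell$, and there are no spillovers to the untreated;*
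2. *Assumption 2 holds, and $R\le v^{-1}\sqrt{(1+\ell)/n}$.*

*For every estimator $\tilde\tau(Z,D,Y)$, each class contains a population in which*

$$
\mathbb P\Big[|\tilde\tau-\beta|\ge\frac1{180}\sqrt{\frac{1+\ell}{n}}\Big]\ge\frac25 .
$$

For fixed $p$ and a strong first stage, the error $R+\sqrt{(1+\log\Lambda)/n}$ of the usual IV estimator is thus of minimax optimal order, up to the point where it reaches a constant. The first class with $\ell=\lfloor n/2\rfloor$ shows that Assumption 1 alone does not permit uniformly consistent estimation, even without spillovers to the untreated.

## 5 Testable implications

Nibbering and Oosterveen (2025) and Hoshino and Yanagi (2024) derive moment inequalities from irrelevance. Our argument gives a finite-sample test from one experiment, which can also use the outcomes.

Let $A_i=1\{Z_i=D_i\}$. Let $A_i^*=1\{Z_i^*=D_i\}$, where $Z^*$ is an independent draw of the offers. Take any statistic $T(a,d,y)$ that is nonincreasing in $a$, and define

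$$
P^*=\mathbb P[T(A^*,D,Y)\ge T(A,D,Y)\mid Z].
$$

**Proposition 3** (Randomization test). *Let Assumption 1.1 hold, and let the offers be independent with probabilities $p_i\in(0,1)$.*

1. *Under Assumptions 1.3 and 2, $\ \mathbb P[P^*\le\alpha\mid D]\le\alpha$ for all $\alpha$.*
2. *If either assumption fails, this inequality fails for some $(p_i)$, $T$ and $\alpha$.*

For example, inspect all treatments and outcomes, but not the offers, and choose any set $S$ of treated individuals. With a common $p$, the number of offers in $S$ must be stochastically at least Binomial$(|S|,p)$. This extends the inequalities tested by Kitagawa (2015) to a single network. For independent observations, a finite-sample test appears in *Permutation Tests for Compatibility* (2026).

Tests that multiply evidence across individuals carry over without any correction.

**Proposition 4** (Product tests). *Let $f_i(z,d,y)\ge0$ satisfy $\mathbb E[f_i(Z_i,D_i,Y_i)]\le1$ in every population that satisfies Assumption 1 and has no interference. Then $\mathbb E[\prod_if_i(Z_i,D_i,Y_i)]\le1$ in every population that satisfies Assumptions 1 and 2.*

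Rejecting when the product exceeds $1/\alpha$ therefore has level $\alpha$.

## 6 Conclusion

Under irrelevance, the standard IV assumptions and a strong first stage, one experiment with bounded outcomes supports finite-sample inference on realized complier-weighted effects, whatever the number of peers. The difference between total and spillover effects needs no restriction on interference in outcomes. The direct effect needs a restriction only on spillovers to the untreated. The intervals have conservative constants, and we do not establish a normal approximation. Intervals that adapt to the outcome variance are a natural next step.

## Appendix A. Proof of Theorem 1

### A.1 A reformulation

Assumptions 1.3 and 2 together are equivalent to

$$
D(z)=d\quad\Longrightarrow\quad D(d_i,z_{(i)})=d\ \text{ for all } i. \tag{2}
$$

If $D(z)=d$, Assumption 1.3 gives $D_i(d_i,z_{(i)})=d_i$, and Assumption 2 then gives (2). Conversely, (2) gives $D(1,z_{(i)})=D(0,z_{(i)})$ whenever $D_i(0,z_{(i)})=1$ or $D_i(1,z_{(i)})=0$. This implies both assumptions.

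Iterating (2) gives

$$
D(z)=d\ \text{ and }\ z_i'\in\{z_i,d_i\}\text{ for all }i\quad\Longrightarrow\quad D(z')=d. \tag{3}
$$

### A.2 Part 1

Suppose $d$ is a strong equilibrium at $z$. Replacing $z_i$ by $d_i$ does not raise anyone's gain from any deviation from $d$. So $d$ remains a strong equilibrium, and uniqueness gives (2).

Conversely, assume (2). Take $s_i=2$ and $u_i(a)=-a_i-2\cdot1\{D_i(a)\ne a_i\}$, where $D(a)$ is take-up when the offer vector equals the profile $a$. Up to a term that does not depend on $a$, the payoff of $i$ is

$$
1\{a_i=z_i\}-2\cdot1\{D_i(a)\ne a_i\}.
$$

Call the second term the penalty. Let $d=D(z)$. By (3), $D(d)=d$, so nobody pays a penalty at $d$.

*The profile $d$ is a strong equilibrium.* Suppose a deviation to $a\neq d$ benefits every $i$ with $a_i\ne d_i$. Each such $i$ must move from payoff 0 to payoff 1, so $a_i=z_i$ and $D_i(a)=a_i$. Then (3) gives $D(a)=d$, which contradicts $D_i(a)=a_i\neq d_i$.

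*No profile $a\ne d$ is a strong equilibrium.* If $D_i(a)\ne a_i$ for some $i$, let $i$ switch. By (2), this removes $i$'s penalty, so $i$ gains at least 1.

Otherwise $D(a)=a$. Let $S=\{i:z_i=d_i\ne a_i\}$, and let $a'$ be $a$ with the choices in $S$ reversed. Every $a_i'$ lies in $\{z_i,d_i\}$, so $D(a')=d$ by (3). The set $S$ is nonempty because $D(a)\ne d$. Each of its members moves from payoff 0 at $a$ to payoff 1 at $a'$.

### A.3 Part 2

With monotone spillovers, the game in A.2 is conformist, since

$$
u_i(1,a_{(i)})=-3+2D_i(1,a_{(i)}),\qquad u_i(0,a_{(i)})=-2D_i(0,a_{(i)}).
$$

Now take any conformist game, and identify a profile with its set of takers. Call a profile *closed* if no nonempty set of nontakers can join so that all of them strictly gain. We use the following fact.

(∗) If $a\subseteq b$, $b$ is closed, and all members of $S$ strictly gain by joining at $a$, then $S\subseteq b$.

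Otherwise, conformity implies that each member of $S\setminus b$ gains at least as much when $S\setminus b$ joins at $b$, so $b$ is not closed.

Start from the empty set and let gaining sets join until a closed profile $d$ is reached. By (∗), $d$ is contained in every closed profile, and hence in every strong equilibrium.

To see that $d$ is a strong equilibrium, consider a profitable deviation. If some individuals join, they would also gain if nobody left, which contradicts closedness. If a set $T$ only leaves, take a member $i$ of $T$ who joined earliest, in a step from $a$ to $a'$. Then $a\subseteq d\setminus T$. Writing $U_i$ for the full payoff,

$$
U_i(d)\ge U_i(a')>U_i(a)\ge U_i(d\setminus T),
$$

so $i$ loses. Thus $d$ is the least strong equilibrium. Denote it by $D(z)$.

A joining step remains profitable when offers are added, so (∗) shows that $D$ is nondecreasing. For irrelevance, let $d=D(0,z_{(i)})\subseteq d'=D(1,z_{(i)})$.

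- If $i\in d$, then $d$ is still closed when $i$ has an offer, so $d'\subseteq d$.
- If $i\notin d'$, the steps leading to $d'$ do not involve $i$ and are profitable without the offer, so $d'\subseteq d$ by (∗). ∎

For the remark after the theorem, let the best responses $b_i(z_i,d_{(i)})$ be nondecreasing in all arguments. The least Nash equilibrium is the limit of best response iteration from zero, and is nondecreasing in $z$. Define $d\subseteq d'$ as above. If $d_i=d_i'$, monotonicity of $b_i$ gives $b_i(1,d_{(i)})=d_i$. So $d$ is an equilibrium at $(1,z_{(i)})$, and $d'=d$.

## Appendix B. Proofs of Lemma 1 and Theorems 2–4

We work under Assumptions 1.1, 1.2 and 3, with $r$ as in Theorem 4. By (2), Assumptions 1.3 and 2 are the case $\mathcal E(z)=\{D(z)\}$ and $\Lambda=1$. In that case $\mathbb P_d$ is the law of $Z$ given $D=d$, and $c_i=C_i$.

Put $\eta=\exp(-2nv^2r^2)=\alpha/(10\Lambda)$.

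### B.1 The martingale

Fix $d$ with $G_d$ nonempty. If $z\in G_d$, then $(d_i,z_{(i)})\in G_d$ by Assumption 3. Hence, under $\mathbb P_d$ and given $Z_{(i)}$, the offer $Z_i$ equals $d_i$ if $c_i=1$ and is Bernoulli$(p)$ if $c_i=0$. Given only the offers that precede $i$ in $\sigma$, its law is therefore

$$
\kappa_i^\sigma\,\delta_{d_i}+(1-\kappa_i^\sigma)\,\mathrm{Bernoulli}(p), \tag{4}
$$

where $\delta_{d_i}$ is the point mass at $d_i$. The same argument applies with unequal probabilities $p_i$.

It follows that the variables $w_i(d)\{\chi_i-\kappa_i^\sigma(d_i-p)/v\}$, taken in the order $\sigma$, are martingale differences under $\mathbb P_d$. Each has a conditional range of length at most $1/v$. By Hoeffding's lemma, their sum $M_d^\sigma$ satisfies

$$
\mathbb E_d[\exp(\lambda M_d^\sigma)]\le\exp\{n\lambda^2/(8v^2)\}\quad\text{for all }\lambda\in\mathbb R .
$$

By convexity, the average $M_d$ over orderings satisfies the same bound. Hence $\mathbb P_d[|M_d|>nr]\le2\eta$. Since $D=d$ implies $Z\in G_d$,

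$$
\mathbb P[|M_D|>nr]\le\sum_d\mathbb P[Z\in G_d]\,\mathbb P_d[|M_d|>nr]\le2\Lambda\eta . \tag{5}
$$

Let $K_1=\sum_i\kappa_iD_i/(np)$ and $K_0=\sum_i\kappa_i(1-D_i)/(n(1-p))$. Then $e(w)=M_D/n$ equals

$$
e(w)=\frac1n\sum_i\chi_iw_i(D)-K_1\langle w\rangle_1+K_0\langle w\rangle_0 . \tag{6}
$$

### B.2 First stages

Let $e_1$ and $e_0$ be the values of (6) for $w_i=d_i$ and $w_i=1-d_i$. Since $\hat\pi=n^{-1}\sum_i\chi_iD_i-\bar\chi\bar D$,

$$
K_1=\hat\pi+\bar\chi\bar D-e_1,\qquad K_0=\hat\pi-\bar\chi(1-\bar D)+e_0 . \tag{7}
$$

Substituting (7) in (6) gives

$$
\frac1n\sum_i\chi_iw_i(D)-\hat\pi(\langle w\rangle_1-\langle w\rangle_0)
=e(w)-\langle w\rangle_1e_1-\langle w\rangle_0e_0+\bar\chi\{\bar D\langle w\rangle_1+(1-\bar D)\langle w\rangle_0\}. \tag{8}
$$

For fixed $x\in[0,1]^n$, Hoeffding's inequality gives

$$
\mathbb P\Big[\Big|\frac1n\sum_i\chi_ix_i\Big|>r\Big]\le2\eta . \tag{9}
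$$

By (5) and (9), all of $|e(w)|$, $|e_1|$, $|e_0|$ and $|\bar\chi|$ are at most $r$, except with probability at most $8\Lambda\eta$. Then (8) is at most $4r$ in absolute value. This proves Lemma 1.

### B.3 Reduced forms

For Theorem 2, take $w_i(d)=d_i\{Y_i(1,d_{(i)})-Y_i(0,d_{(i)})\}$. Then $\langle w\rangle_1=\tau_D$, $\langle w\rangle_0=0$ and $Y_i=Y_i(0,D_{(i)})+w_i(D)$. By (8),

$$
\hat\rho-\hat\pi\tau_D=\frac1n\sum_i\chi_iY_i(0,D_{(i)})+e(w)-\tau_De_1+\bar\chi(\tau_D\bar D-\bar Y).
$$

The first term is bounded in absolute value by the maximum in the definition of $R$. One offer changes that maximum by at most $1/(nv)$. By the bounded differences inequality, it exceeds $R+r$ with probability at most $\eta$. On the event in B.2, the other terms total at most $4r$.

For Theorem 3.1, take $w_i(d)=Y_i(d)-Y_i(0,0)$. Then $\langle w\rangle_1=\tau_T$, $\langle w\rangle_0=\tau_S$ and

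$$
\hat\rho=\frac1n\sum_i\chi_iw_i(D)+\frac1n\sum_i\chi_iY_i(0,0)-\bar\chi\bar Y .
$$

The event in B.2 and one more use of (9) give $|\hat\rho-\hat\pi(\tau_T-\tau_S)|\le6r$.

For Theorem 3.2, take $w_i=x_i$ and combine B.2 with (9).

In each case the failure probability is at most $10\Lambda\eta=\alpha$. ∎

## Appendix C. Proofs of Propositions 1 and 2

### C.1 Proposition 1

Let $\tilde w_i(d)=w_i(d)v/(d_i-p)$, which lies in $[-1,1]$. Let $h_i=(1-C_i)\tilde w_i(D)$. Compliers have $Z_i=D_i$, so

$$
\sum_i(\kappa_i-C_i)w_i(D)=\sum_i\chi_ih_i-n\,e(\tilde w).
$$

By B.1, the last term is an average of martingale sums, each with second moment at most $n/(4v^2)$.

By irrelevance, $h_i$ does not depend on $Z_i$. Write $\partial_jg=g(1,Z_{(j)})-g(0,Z_{(j)})$. Applying $\mathbb E[\chi_jg\mid Z_{(j)}]=\partial_jg$ twice gives

$$
\mathbb E\Big[\Big(\sum_i\chi_ih_i\Big)^2\Big]=\frac1v\sum_i\mathbb E[h_i^2]+\sum_{i\ne j}\mathbb E[\partial_jh_i\,\partial_ih_j].
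$$

Fix all offers except those of $i$ and $j$. Suppose that, on the remaining four points, $D_i$ does not depend on $z_j$ and $D_j$ does not depend on $z_i$. Then $C_i$ and $C_j$ are constant there. If either equals one, the corresponding $h$ vanishes. If both equal zero, irrelevance makes $D$ constant. In both cases $\partial_jh_i\,\partial_ih_j=0$.

The supposition fails with probability at most $\{\mathbb P[\partial_jD_i\ne0]+\mathbb P[\partial_iD_j\ne0]\}/v$, and the product is always at most 4. Since $nI=\sum_{i\ne j}\mathbb P[\partial_jD_i\ne0]$, the second moment is at most $n(1+8I)/v$. This proves the first claim.

With monotone spillovers, the standard bound on total influence (O'Donnell, 2014) follows from the Cauchy–Schwarz inequality:

$$
\sum_j\mathbb P[\partial_jD_i\ne0]=\mathrm{Cov}\Big(D_i,\sum_j\chi_j\Big)\le\tfrac12\sqrt{n/v}.\qquad∎
$$

### C.2 Proposition 2

For fixed $x\in[0,1]^n$, the variable $n^{-1}\sum_i\chi_ix_i$ is sub-Gaussian with variance proxy $1/(4nv^2)$. Part 1 is the usual bound on the expected maximum of $2N$ such variables.

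For part 2, write $Y_i(0,d_{(i)})=Y_i(0,0)+g_i((Wd)_i)$. Here row $i$ of $W$ averages over $i$'s peers, and $g_i$ is $L$-Lipschitz on $\mathbb R$ with $g_i(0)=0$. The constant part contributes at most $(nv)^{-1/2}$ to $R$.

Let $\xi_i$ be independent random signs. We use two inequalities from Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization.* The expected norm of a sum of independent mean-zero vectors is at most twice that of the sum multiplied termwise by the $\xi_i$.
- *Contraction.* For $L$-Lipschitz $\phi_i$ with $\phi_i(0)=0$ and $t$ in a bounded set, $\mathbb E\sup_t|\sum_i\xi_i\phi_i(t_i)|\le2L\,\mathbb E\sup_t|\sum_i\xi_it_i|$.

Apply the first, and then the second conditionally on $Z$, with $\phi_i(t)=\chi_ig_i(t/\chi_i)$. This gives

$$
\begin{aligned}
\mathbb E\max_d\Big|\sum_i\chi_ig_i((Wd)_i)\Big|
&\le4L\,\mathbb E\max_d\Big|\sum_i\xi_i\chi_i(Wd)_i\Big|\\
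&\le4L\sum_j\mathbb E\Big|\sum_i\xi_i\chi_iW_{ij}\Big|
\le4L\Big(\frac nv\sum_{i,j}W_{ij}^2\Big)^{1/2}.
\end{aligned}
$$

Since $\sum_{i,j}W_{ij}^2\le n/m$, dividing by $n$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

For each class we construct two distributions over populations, with $\beta=\delta$ and $\beta=0$, that generate almost the same data. We take

$$
\delta=\sqrt{(1+\ell)/(8000n)}.
$$

Call $\ell$ individuals *messengers*, and the other $n-\ell$ *ordinary*. The messengers have outcome zero. Their treatments encode an index $k\in\{1,\dots,J\}$, where $J=2^\ell$.

### D.1 Imitating an effect

This step is a soft covering argument (Wyner, 1975; Cuff, 2013).

Let $f_0(y)=4\sin^2(2\pi y)$ on $[0,1/2]$, and zero elsewhere. Let $f_1(y)=f_0(y-\delta)$ and $q=(1-p)f_0+pf_1$. All three are densities on $[0,1]$. We have

$$
\int(\sqrt{f_1}-\sqrt{f_0})^2\le\delta^2\int\{(\sqrt{f_0})'\}^2=4\pi^2\delta^2 .
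$$

Since $q\ge v(f_0+f_1)$ and $(f_1-f_0)^2\le2(f_0+f_1)(\sqrt{f_1}-\sqrt{f_0})^2$,

$$
\mathbb E\int\frac{f_{Z_i}^2}{q}-1=v\int\frac{(f_1-f_0)^2}{q}\le80\delta^2 . \tag{10}
$$

Draw vectors $X^1,\dots,X^J$, indexed by the ordinary individuals, with independent entries from $q$. Let

$$
Q_k(z)=\prod_i\frac{f_{z_i}(X_i^k)}{q(X_i^k)},\qquad \bar Q=\frac1J\sum_kQ_k(Z).
$$

For each vector $z$ of ordinary offers, draw $k(z)$ with probability proportional to $Q_k(z)$, or uniformly if all $Q_k(z)$ vanish. These draws are made before the experiment and are part of the population.

Compare the law of $(Z,X^1,\dots,X^J,k(Z))$ with an *ideal* law. Under the ideal law, $k$ is uniform and independent of $Z$, the entries $X_i^k$ are independent with densities $f_{Z_i}$, and the other vectors have independent entries from $q$.

Relative to the original law of $(Z,X^1,\dots,X^J)$ times counting measure on $k$, the two densities are $Q_k/(J\bar Q)$ and $Q_k/J$. The first is read as $1/J$ when $\bar Q=0$. Their total variation distance is $\frac12\mathbb E|\bar Q-1|$. Given $Z$, the $Q_k$ are independent with mean one. By (10), the distance is at most

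$$
\frac12\Big(\frac{e^{80n\delta^2}-1}{J}\Big)^{1/2}=\frac12\Big(\frac{e^{(1+\ell)/100}-1}{2^\ell}\Big)^{1/2}<\frac1{16}. \tag{11}
$$

The last step uses $e^x-1\le xe^x$ and the fact that $(1+\ell)e^{(1+\ell)/100}2^{-\ell}$ is largest at $\ell=1$.

### D.2 The populations

For each ordinary individual, draw $V_i$ independently from $f_0$. When $\beta=\delta$, the messengers' treatments encode a uniformly drawn index that does not depend on the offers. When $\beta=0$, they encode $k(z)$. Their own offers have no effect in either case.

*Class 1.* Each ordinary individual is independently a complier or an always-taker, with equal probability. All have untreated outcome $V_i$.

- When $\beta=\delta$, the treated outcome is $V_i+\delta$ for compliers and $V_i$ for always-takers.
- When $\beta=0$, it is $V_i$ for compliers and $X_i^k$ for always-takers, where $k$ is read from the messengers' treatments.

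Assumption 1 holds, and there are no spillovers to the untreated. Assumption 3 holds with $\Lambda=2^\ell$, by letting $\mathcal E(z)$ leave the messengers' treatments free.

When $\beta=\delta$, the ordinary individuals are independent. An individual without an offer is treated with probability $1/2$ and has outcome density $f_0$ in either case. An individual with an offer is treated and has outcome density $(f_0+f_1)/2$. The index is uniform and independent of these data. When $\beta=0$, the ideal law gives exactly the same distribution.

*Class 2.* All ordinary individuals are compliers.

- When $\beta=\delta$, $Y_i(d)=V_i+\delta d_i$.
- When $\beta=0$, $Y_i(d)=X_i^k$, where $k$ is read from the messengers' treatments.

Assumptions 1 and 2 hold, since the only noncompliers are the messengers. Proposition 2.1 with $N=2^\ell$ gives the required bound on $R$. When $\beta=\delta$, and also under the ideal law when $\beta=0$, the outcomes are independent with densities $f_{Z_i}$, and the index is uniform and independent of them.

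### D.3 Construction of the bound

By (11), in each class the two data distributions are within $1/16$ in total variation. Every estimate is at least $\delta/2$ away from $0$ or from $\delta$. Under one of the two distributions, the error is therefore at least $\delta/2$ with probability at least $15/32$.

By Hoeffding's inequality, fewer than $n/8$ compliers are drawn with probability at most $e^{-n/16}<0.02$. Hence some population with at least $n/8$ compliers has an error probability above $2/5$. Finally, $\delta/2\ge\frac1{180}\sqrt{(1+\ell)/n}$. ∎

## Appendix E. Proofs of Propositions 3 and 4

### E.1 Proposition 3

Condition on $D=d$, which also fixes $Y$. By (4), the probability that $A_i=1$ given the preceding offers is at least $\mathbb P[Z_i^*=d_i]$. Generate the coordinates in turn from common uniform variables. This couples $A$ with a vector $A'\le A$ that has the law of $A^*$. The p-value is nondecreasing in $A$, and it is valid when computed at $A'$. This proves part 1.

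If (2) fails, there are $z$ and $i$ with $D(z)=d$, $z_i\ne d_i$ and $D(d_i,z_{(i)})\ne d$. Take $p_i=1/2$ and let $p_j\to z_j$ for $j\ne i$. Then $\mathbb P[Z=z\mid D=d]\to1$. With $T=-a_i$, this gives $\mathbb P[P^*\le1/2\mid D=d]\to1$. ∎

### E.2 Proposition 4

Let $\lambda_{id}=\sup_yf_i(d,d,y)$. Applying the hypothesis to compliers, and then to always-takers and never-takers, gives

$$
p\lambda_{i1}+(1-p)\lambda_{i0}\le1,\qquad pf_i(1,d,y)+(1-p)f_i(0,d,y)\le1\ \text{ for all } d,y .
$$

Multiply each $f_i$ by $1-\varepsilon$. We can then enlarge the $\lambda_{id}$ to positive numbers for which the first relation is an equality.

Put $p_i=p\lambda_{i1}$ and $g_i(z,d,y)=f_i(z,d,y)/\lambda_{iz}$. The expectation of $\prod_if_i$ under the original design equals that of $\prod_ig_i$ under independent offers with probabilities $p_i$. Moreover,

$$
g_i(d,d,y)\le1,\qquad p_ig_i(1,d,y)+(1-p_i)g_i(0,d,y)\le1 .
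$$

Under the new design, condition on $D$, which fixes $Y$. By (4), each $g_i$ has conditional mean at most one given the preceding offers. The product therefore has mean at most one. Letting $\varepsilon\to0$ completes the proof. ∎
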